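# Dendritic Trees of Logarithmic Depth Compute Every Perceptron on Quantized Inputs Without Sign Inversion

Claude

*Autonomous unpublished manuscript*

***Abstract*—A classical neuron forms a weighted sum of its inputs, whereas a morphological neuron takes minima and maxima in its dendrites. We prove that, on $n$ inputs with values in $\{0,\ldots,q\}$, every perceptron with arbitrary real weights is computed exactly by one morphological neuron whose binary dendritic tree has depth $O(\log nq)$. Each input is purely excitatory or purely inhibitory, and no sign is inverted inside the tree. The depth is optimal up to a constant factor in the worst case, and for rational weights the tree can be built in time polynomial in $n$, $q$, and the length of the weights. For binary inputs, it follows that every threshold function with nonnegative weights has a monotone formula of polynomial size. The best previous bound known to us is $n^{O(\log n)}$. Consequently, every weighted threshold access structure has a perfect secret sharing scheme with shares of polynomial size.**

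***Index Terms*—Communication complexity, dendritic trees, lattice algebra, monotone formulas, morphological neurons, weighted threshold functions.**

## I. Introduction

Models of dendritic computation treat the branches of a neuron as logical units. Ritter and Urcid [16] expressed this view in lattice algebra and proved that one morphological neuron can approximate any compact region. They closed by calling for a rigorous comparison with traditional models. They also noted a biological defect of their construction: one input neuron may both excite and inhibit the same cell.

Together, these remarks raise a basic question. Can one morphological neuron of moderate size do exactly what one classical neuron does, if each input acts with a single sign? We show that it can, provided that the inputs are quantized and the dendrites are allowed to branch. For binary inputs this is the question of whether weighted threshold functions have monotone formulas of polynomial size, which was left open by the work of Beimel and Weinreb [2].

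Section II explains the sign restriction. Section III reviews earlier work and states the results that we borrow. The model is defined and illustrated in Section IV. Section V contains the main theorem, whose proof is given in the Appendix, and its consequences. Section VI describes the algorithm that grows the tree, and Section VII discusses the limits of the result.

## II. Dendrites and the Signs of Their Synapses

Two features of biological neurons motivate our model. First, dendrites branch repeatedly, so a signal may pass many junctions before it reaches the soma. Second, a presynaptic neuron normally acts with the same sign at all of its terminals. This rule is commonly called *Dale's principle*.

A single perceptron respects the rule, since each input has only one weight. A morphological neuron reads an input through many synapses, and for it the rule is a real restriction. One can evade it with inhibitory interneurons, as suggested in [16], or by inverting signals inside the dendrites. We allow neither device. The difficulty is then that binary addition is unavailable, since the digits of a sum are not monotone in the summands.

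## III. Computational Basis for the Comparison

Maragos and Schafer [14] represented linear filters with nonnegative coefficients of sum one as suprema of erosions. Recent work on morphological networks treats training and universal approximation [7], [8]. The results closest to our question, however, belong to circuit complexity.

If negation is allowed, weighted threshold functions have polynomial-size majority circuits of constant depth [10], and hence formulas of logarithmic depth. Without negation, logarithmic depth was obtained for unweighted thresholds by Ajtai, Komlós, and Szemerédi [1] and by Valiant [18]. This covers polynomially bounded integer weights, but some threshold functions require weights of size $2^{\Omega(n\log n)}$ [12]. Moreover, Chen, Oliveira, and Servedio [6] proved that the constant-depth simulation by majority gates has no monotone counterpart. For arbitrary nonnegative weights, Beimel and Weinreb [2] constructed monotone circuits of polynomial size, logarithmic depth, and unbounded fan-in. These give binary formulas of depth $O(\log^2 n)$ and size $n^{O(\log n)}$.

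Following Karchmer and Wigderson [13], we describe trees by *protocols*. Two players, Alice and Bob, hold private inputs and exchange bits deterministically until the transcript determines an answer. The *cost* is the largest number of bits exchanged. Logarithms are to base two. The main theorem uses two published results.

*Fact 1 ([1]):* For $1\le t\le m$, there is a circuit of two-input AND and OR gates, of depth $O(\log 2m)$, that decides whether at least $t$ of $m$ bits equal one. It can be constructed in time polynomial in $m$.

*Fact 2 (Frank and Tardos [9]):* Given $\mathbf v\in\mathbb Q^m$ and a positive integer $H$, one can find in polynomial time a vector $\bar{\mathbf v}\in\mathbb Z^m$ with $\|\bar{\mathbf v}\|_\infty\le 2^{4m^3}H^{m(m+2)}$ such that $\operatorname{sgn}(\bar{\mathbf v}\cdot\mathbf z)=\operatorname{sgn}(\mathbf v\cdot\mathbf z)$ for all $\mathbf z\in\mathbb Z^m$ with $\|\mathbf z\|_1<H$.

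## IV. Model of Computation in a Dendritic Tree

Let $n\ge2$, $q\ge1$, and $G=\{0,\ldots,q\}^n$. A *perceptron* with weights $\mathbf v\in\mathbb R^n$ and threshold $\theta$ fires at $\mathbf x\in G$ if and only if $\mathbf v\cdot\mathbf x\ge\theta$.

A *dendritic tree* is a rooted binary tree. Each leaf is a *synapse* and has a value
$$r(x_i+w),\qquad r\in\{-1,1\},\quad w\in\mathbb R. \tag{1}$$
The synapse is excitatory if $r=1$ and inhibitory if $r=-1$. Each internal node takes the minimum $\wedge$ or the maximum $\vee$ of its two children. The value at the root is denoted by $\tau(\mathbf x)$, and the neuron fires if and only if $\tau(\mathbf x)\ge0$. Thus, as far as firing is concerned, $\wedge$ acts as AND and $\vee$ acts as OR.

The tree is *sign-consistent* if all synapses of the $i$th input have the same sign $r_i$. The single layer morphological perceptron (SLMP) of [16] is a minimum of dendrites, each of which is a minimum of terms (1) or the negative of such a minimum. By duality it can be written as a dendritic tree, although in general not a sign-consistent one.

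*Example 1:* The perceptron $x_1+x_2\ge q$ is computed by the excitatory tree
$$\tau(\mathbf x)=\bigvee_{k=0}^{q}\big[(x_1-k)\wedge(x_2-q+k)\big],$$
which can be arranged to have depth $1+\lceil\log(q+1)\rceil$.

*Example 2:* Branching is necessary. Let $q=1$, let $n\ge3$ be odd, and suppose that an SLMP computes the majority function. A dendrite of the first kind accepts a box that contains all accepted points, and this box contains $G$. A dendrite of the second kind rejects a box. That box contains at most one point with $(n-1)/2$ ones, because the coordinatewise maximum of two such points is accepted. Hence at least $\binom{n}{(n-1)/2}$ dendrites are needed.

*Example 3:* Consider the perceptron $x_1+\cdots+x_n\ge q$. For each $i$ and each $k\in\{1,\ldots,q\}$, the other inputs can be fixed so that its output changes as $x_i$ goes from $k-1$ to $k$. In any tree computing it, some synapse of input $i$ must pass between negative and nonnegative values at this step. A synapse does so at most once. Therefore the tree has at least $nq$ synapses and depth at least $\log nq$, whether or not it is sign-consistent.

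## V. Computational Capability of a Sign-Consistent Dendritic Tree

The depth bound of Example 3 can be met, up to a constant factor, for all perceptrons. In fact the tree can reproduce the integer part of the net input. We normalize the weights, which does not affect the firing region.

*Theorem 1:* There is an absolute constant $C$ with the following property. Let $\mathbf v\in\mathbb R^n$ satisfy $\sum_i|v_i|=1$, and let $\theta\in\mathbb R$. Then there is a sign-consistent dendritic tree with integer synaptic weights, depth at most $C\log nq$, and at most $(nq)^C$ synapses, such that
$$\tau(\mathbf x)=\lfloor\mathbf v\cdot\mathbf x-\theta\rfloor\qquad\forall\,\mathbf x\in G. \tag{2}$$
Input $i$ is excitatory if $v_i\ge0$ and inhibitory otherwise. If $\mathbf v$ and $\theta$ are rational, the tree can be constructed in time polynomial in $n$, $q$, and their binary length.

In particular, the tree and the perceptron fire at the same points of $G$. No margin is assumed, and no band around the decision boundary is excluded.

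*Corollary 1:* Every nonconstant Boolean threshold function of $n$ variables with nonnegative real weights has a formula of two-input AND and OR gates of depth $O(\log n)$ and size $n^{O(1)}$.

*Proof:* Take $q=1$. Every condition $x_i+w\ge0$ is either constant or equivalent to $x_i=1$, and the constants can be eliminated. ■

The next consequence concerns weighted secret sharing, which goes back to Shamir [17]. His shares grow in proportion to the integer weights. The construction of [2] gives a quasipolynomial bound that is independent of the weights.

*Corollary 2:* Let $n$ parties have nonnegative real weights $v_i$, and let $0<\theta\le\sum_i v_i$. A secret from any finite abelian group can be shared using $n^{O(1)}$ group elements in total, so that coalitions of weight at least $\theta$ recover it and all other coalitions obtain no information about it.

*Proof:* Benaloh and Leichter [3] turn a monotone formula into a perfect scheme with one group element per leaf, by copying the secret at OR gates and splitting it into random summands at AND gates. Apply this to Corollary 1. ■

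Ritter and Urcid also discussed whether dendrites are disguised hidden layers. In the converse direction, a bounded number of excitatory hidden layers can be absorbed into one neuron at polynomial cost.

*Corollary 3:* Consider a network of $D$ layers of perceptrons, with inputs in $G$, one output, and fan-in at most $S\ge2$. Suppose that all weights after the first layer are nonnegative and that no input has first-layer weights of both signs. Then a sign-consistent tree of depth $O(\log q+D\log S)$ has the same firing region in $G$.

*Proof:* Apply Theorem 1 to the first-layer units, omitting inputs of weight zero, and apply Corollary 1 to the other units. Substitute the resulting trees into one another. A constant unit, or a first-layer unit with one input, needs only one synapse. ■

## VI. Dendrite Growing Algorithm

Suppose that the weights are nonnegative, that Alice holds an accepted pattern $\mathbf x$, and that Bob holds a rejected pattern $\mathbf y$. A protocol that finds an index $i$ with $x_i>y_i$ gives a dendritic tree: Alice's turns become maxima and Bob's turns become minima. In the Appendix we reduce this task to the following one.

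*Onset problem:* Alice holds $\mathbf a\in\{0,\ldots,B\}^L$ and Bob holds $\mathbf b\in\{0,\ldots,B\}^L$. Adjoin the end entries $a_0=b_0=b_{L+1}=0$ and $a_{L+1}=1$, and put $d_j=a_j-b_j$. Find either

- a *defect*, that is, an index $j$ with $d_j<0$; or
- an *onset*, that is, an index $j$ with $d_j=0<d_{j+1}$.

The last index with $d_j\le0$ is always an answer. Binary search finds an answer at cost $O(\log L\log B)$. For the unordered analog, in which one seeks $j$ with $d_j=0\ne d_{j+1}$, Grigni and Sipser [11] showed that a product of logarithms is unavoidable. We shall use the order to reach cost $O(\log L+\log B)$.

Let $L,B\ge2$. For integers $t\le L+1$, define the linear forms
$$P_t(\mathbf z)=\sum_{1\le j\le t}z_j,\qquad Y_t(\mathbf z)=\sum_{1\le j\le t}(t-j)z_j. \tag{3}$$
If there is no defect, then $Y_t(\mathbf d)$ is a convex function of $t$ with slope $P_t(\mathbf d)$, and its last zero immediately follows an onset. We approach this zero by Newton's method. As in Radzik's analysis of that method [15], every few steps reduce either the value or the slope by a constant factor. Both need to be known only roughly, so the players can track them with a few bits per step. Comparing sums through a few digits is also the idea of the protocol of Brodal and Husfeldt [5] for symmetric functions.

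Let $K$ be the least integer with $2^K>(L+1)^2B$. For $Z\in\{P,Y\}$ and $-1\le k\le K$, put
$$\Delta=\lfloor Z_t(\mathbf a)/2^k\rfloor-\lfloor Z_t(\mathbf b)/2^k\rfloor. \tag{4}$$
In the *probe* $(Z,t,k)$, each player announces his or her term of (4) modulo 5. This costs six bits and determines the *reading* $\rho\in\{0,\ldots,4\}$ with $\rho\equiv\Delta\pmod 5$. We call $k$ the *scale*. The probe is *low* if $\rho\le1$ and *high* otherwise.

*Algorithm 1: Onset Search:*

Step 1) Start at the right end. Let $t=L+1$ and $k=h=K$.

Step 2) Measure the slope by the probe $(P,t,k)$. If it is high, go to Step 3. If it is low and $k\ge0$, decrease $k$ by one and repeat this step. If it is low and $k=-1$, stop with outcome A.

Step 3) Measure the value by the probe $(Y,t,h)$. If it is high, go to Step 4. If it is low and $h\ge0$, decrease $h$ by one and repeat this step. If it is low and $h=-1$, stop with outcome B.

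Step 4) Let $s=\lceil 2^{h-k}/5\rceil$. If 20 moves have already been made with the present pair $(k,h)$, stop with outcome C. Otherwise *move* from $t$ to $t-s$ and return to Step 2.

*Note:* At most $2K+3$ pairs $(k,h)$ occur. Hence the algorithm stops after $O(K)$ probes, whatever the readings are.

Defects can make the readings wrong, and the players cannot afford to verify all of them. They verify at most three. If one of these is wrong, tracing the error to its source is another onset problem, now of length only $O(K)$. A separate digit-by-digit method solves such short problems at cost $O(K)$.

To grow the tree, one lists all transcripts of the complete protocol, of which there are $(nq)^{O(1)}$, and labels them as in Lemma 7 below.

## VII. Conclusion

On quantized inputs, one morphological neuron can reproduce any classical perceptron exactly, without multiplication and with a single sign for each input. Logarithmic branching depth is sufficient and, in the worst case, necessary. The number of synapses is polynomial in $n$ and $q$, regardless of the precision of the weights.

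The constant $C$ inherits the large constant of Fact 1, and we have not tried to reduce it. The best exponent for the number of synapses remains unknown. Also, our algorithm converts a given perceptron. Whether a local rule such as the training algorithm of [16] can grow comparable trees directly from examples is a separate question.

## Appendix

### A. Protocols and Trees

The first two lemmas are the correspondence of [13], adapted to $G$.

*Lemma 1:* Let $\emptyset\ne X\subsetneq G$. Suppose that a protocol of cost $D$, given $\mathbf x\in X$ and $\mathbf y\in G-X$, finds an index $i$ with $x_i>y_i$. Then $X$ is the firing region in $G$ of an excitatory tree with integer weights and depth at most $D+\lceil\log(q+1)\rceil$.

*Proof:* Let Alice finish by announcing $k=x_i$, and label the resulting leaf by the synapse $x_i-k$. Delete the nodes that no input pair reaches, and contract nodes with one child. Label Alice's nodes by $\vee$ and Bob's by $\wedge$.

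The pairs that reach a node form a product $X'\times X''$. We claim that the value at the node is nonnegative on $X'$ and negative on $X''$. This is clear at a leaf. Alice's message splits $X'$ and leaves $X''$ unchanged, so a maximum preserves the claim. Dually, a minimum preserves it at Bob's nodes. At the root the claim is the lemma. ■

*Lemma 2:* Let $\mathbf c$ be a vector of nonnegative integers with sum at most $M$, known to both players. If their vectors have entries in $\{0,\ldots,B\}$ and satisfy $\mathbf c\cdot\mathbf a<\mathbf c\cdot\mathbf b$, they can find $j$ with $a_j<b_j$ at cost $O(\log 2MB)$. The same holds with the roles exchanged.

*Proof:* The players announce both inner products. Encode a vector $\mathbf z$ by $c_j$ copies of each bit $[z_j\ge k]$, $1\le k\le B$. There are at most $MB$ bits, and their sum is $\mathbf c\cdot\mathbf z$. Use the circuit of Fact 1 with threshold $\mathbf c\cdot\mathbf b$. Its output is 0 for Alice and 1 for Bob.

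The players walk toward the inputs while preserving these two values. At an AND gate Alice names a child that is 0 for her, and at an OR gate Bob names a child that is 1 for him. They arrive at a bit with $a_j<k\le b_j$. ■

### B. Short Onset Problems

We use two observations. An instance can be lengthened by appending entries with $a_j=1$ and $b_j=0$. Also, if $l<m$ and $d_l=0<d_m$, then an answer for the entries strictly between $l$ and $m$ gives an answer for the whole instance.

*Lemma 3:* If all entries have $p$ digits in base $Q\ge2$, the onset problem has a protocol of cost $O\big((L+p)\log((L+1)Q)\big)$.

*Proof:* If $L=0$ or $p=0$, then $L$ is an onset. Otherwise let $\bar a_j$ and $\bar b_j$ denote the leading digits, for $1\le j\le L$. The players announce the sums of these digits.

Case 1. $\sum\bar a_j<\sum\bar b_j$. Lemma 2 finds $j$ with $\bar a_j<\bar b_j$, which is a defect.

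Case 2. $\sum\bar a_j>\sum\bar b_j$. Lemma 2 finds $j$ with $\bar a_j>\bar b_j$, so $d_j>0$. The players recurse on the entries $1,\ldots,j-1$.

Case 3. The sums are equal. The players delete all leading digits and recurse, obtaining an answer $j$. They then announce the leading digits at those of the positions $j,j+1$ that lie in $\{1,\ldots,L\}$. If the digits agree, the deletion changed neither $d_j$ nor $d_{j+1}$, so $j$ is an answer. If $\bar a_i<\bar b_i$ at one of these positions, then $i$ is a defect. If $\bar a_i>\bar b_i$, then $\sum_{l\ne i}\bar a_l<\sum_{l\ne i}\bar b_l$, and Lemma 2 finds a defect.

Each level makes at most one recursive call, reduces $L+p$, and costs $O(\log((L+1)Q))$ outside that call. ■

Case 3 uses the principle behind Berkowitz's treatment of slice functions [4]: when two sums agree, a difference in one direction forces a difference in the other.

*Lemma 4:* If $\Lambda\ge1$, $L\le\Lambda$, and $B<2^\Lambda$, the onset problem has a protocol of cost $O(\Lambda)$.

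*Proof:* Put $g=\lceil\sqrt{\Lambda+1}\,\rceil$ and lengthen the instance so that $L+1=g^2$. Every entry has $g$ digits in base $2^g$. Apply Lemma 3 to the entries $g,2g,\ldots,(g-1)g$. This gives a defect or an integer $l$ with $d_{lg}=0<d_{(l+1)g}$. In the latter case, apply Lemma 3 to the $g-1$ entries in between. Each application costs $O(g^2)$. ■

### C. General Onset Problems

*Lemma 5:* For $L,B\ge2$, the onset problem has a protocol of cost $O(\log LB)$.

*Proof:* Call a linear form in $z_1,\ldots,z_{L+1}$ a *witness* if its coefficients are integers in $[0,2^{K+2}]$ and its value at $\mathbf d$ is negative. Given a witness, Lemma 2 finds a defect at cost $O(K)$. Since $K=O(\log LB)$, it suffices to find an answer or a witness at cost $O(K)$.

Call a probe $(Z,t,k)$ *faithful* if $\Delta=\rho$. By (4), every probe satisfies
$$|\Delta-Z_t(\mathbf d)/2^k|<1. \tag{5}$$
Consequently, for a faithful probe,
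$$\begin{aligned}
\text{low}&\ \Rightarrow\ Z_t(\mathbf d)<2^{k+1},\\
\text{high}&\ \Rightarrow\ 2^k<Z_t(\mathbf d)<5\cdot2^k.
\end{aligned} \tag{6}$$
At scale $-1$ we have $\Delta=2Z_t(\mathbf d)$, so a faithful low probe at that scale gives $Z_t(\mathbf d)=0$.

The players run Algorithm 1. Let $t$ be its final position. They select at most three *key probes*, as follows.

- For outcome A, take the last probe. If a move has been made, take also the two high probes that determined the last move.
- For outcome B, take the last probe and the high probe of $P$ at $t$.
- For outcome C, take the high probes $(P,t,k)$, $(Y,t,h)$, and $(Y,t+20s,h)$. The last of these was made because the final 20 moves all used the same pair $(k,h)$.

The players announce their exact values of the forms in the key probes and so learn which are faithful. In Cases 1–3, all key probes are faithful.

Case 1. The outcome is A, so $P_t(\mathbf d)=0$. If no move was made, then $t=L+1$ and $P_L(\mathbf d)=-1$, so $P_L$ is a witness. Otherwise let the last move start at $t'=t+s$, with scales $k'$ and $h'$. Since $s-1<2^{h'-k'}/5$, (6) gives
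$$(s-1)P_{t'}(\mathbf d)<2^{h'}<Y_{t'}(\mathbf d).$$
Thus the form $LP_t+(s-1)P_{t'}-Y_{t'}$ is negative at $\mathbf d$. The coefficient of $z_j$ is $L-t+j-1$ for $j\le t$, is $j-t-1$ for $t<j\le t'$, and is zero otherwise. Since $t\le L$ and $s\le2^{K+1}$, this form is a witness.

Case 2. The outcome is B, so $Y_t(\mathbf d)=0<P_t(\mathbf d)$. In particular $t\ge1$. The players announce their values of $z_{t-1}$ and $P_{t-1}$. If $d_{t-1}<0$, they have a defect. If $d_{t-1}>0$, then $Y_t-z_{t-1}$ is a witness. If $P_{t-1}(\mathbf d)>0$, then $Y_t-P_{t-1}=Y_{t-1}$ is a witness. In the remaining situation,
$$d_{t-1}=0\quad\text{and}\quad d_t=P_t(\mathbf d)-P_{t-1}(\mathbf d)>0,$$
so $t-1$ is an onset.

Case 3. The outcome is C. Put $t'=t+20s$. By (6),
$$Y_{t'}(\mathbf d)-Y_t(\mathbf d)<4\cdot2^h\le20s\cdot2^k<20s\,P_t(\mathbf d).$$
Therefore $Y_{t'}-Y_t-20sP_t=\sum_{t<j\le t'}(t'-j)z_j$ is a witness.

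Case 4. Some key probe is not faithful. Let it be a probe of $Z\in\{P,Y\}$ at scale $K-m$, and denote it by $\pi_m$. For $0\le l<m$, let $\pi_l$ be the low probe of $Z$ that caused the algorithm to leave scale $K-l$. The positions of these probes satisfy $t_0\ge t_1\ge\cdots\ge t_m$.

Let $e_l=\Delta_l-\rho_l$ be the error of $\pi_l$, which is a multiple of 5. At scale $K$ both terms of (4) vanish, so $e_0=0$, whereas $e_m\ne0$. Furthermore,
$$e_l=\left\lfloor Z_{t_l}(\mathbf a)/2^{K-l}\right\rfloor-\left(\left\lfloor Z_{t_l}(\mathbf b)/2^{K-l}\right\rfloor+\rho_l\right). \tag{7}$$
The first term is known to Alice and the second to Bob. Both lie in $[0,2^{K+2})$, and $m\le K+1$. If $e_m>0$, the players apply Lemma 4 to the entries $1,\ldots,m-1$ of (7). Thus, whatever the sign of $e_m$, they obtain at cost $O(K)$ an index $l$ with $e_l<0$ or with $e_l=0<e_{l+1}$.

If $e_l<0$, then $\Delta_l\le-1$, and $Z_{t_l}$ is a witness by (5). Otherwise $\pi_l$ is faithful and low, while $\Delta_{l+1}\ge5$. By (5) and (6),
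$$Z_{t_l}(\mathbf d)<2^{K-l+1}=4\cdot2^{K-l-1}<Z_{t_{l+1}}(\mathbf d).$$
The coefficients in (3) are nondecreasing in $t$, so $Z_{t_l}-Z_{t_{l+1}}$ is a witness. ■

### D. Reduction of a Perceptron to the Onset Problem

The use of truncated weights, whose partial sums need only be followed within a small window, is standard; see [2], [10].

*Lemma 6:* Let $\mathbf v\ge0$, and suppose that $X=\{\mathbf x\in G:\mathbf v\cdot\mathbf x\ge\theta\}$ is neither empty nor $G$. Then there is a protocol as in Lemma 1 of cost $O(\log nq)$.

*Proof:* Since $G$ is finite, a small decrease of $\theta$ and a smaller increase of the weights make the data rational without changing $X$. Put $R=nq$ and apply Fact 2 to $(\mathbf v,\theta)$ with $H=R+2$. We may then assume that $v_i$ and $\theta$ are nonnegative integers less than $2^L$, where $3\le L\le R^{O(1)}$. Write them in binary as
$$v_i=\sum_{j=1}^{L}v_{ij}2^{L-j},\qquad\theta=\sum_{j=1}^{L}\theta_j2^{L-j}.$$
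For $\mathbf z\in G$ let $u_j(\mathbf z)=\sum_i v_{ij}z_i\in[0,R]$, and define
$$S_0=0,\qquad S_j=2S_{j-1}+u_j-\theta_j.$$
Then $S_L(\mathbf z)=\mathbf v\cdot\mathbf z-\theta$. Each of the conditions $S_j\ge1$ and $S_j\le-R$ persists once it holds. Hence $S_j(\mathbf x)>-R$ and $S_j(\mathbf y)\le0$ for all $j$.

Let $a_j=S_j(\mathbf x)\wedge1$ and $b_j=S_j(\mathbf y)\vee(-R)$. Then
$$-R<a_j\le1,\quad -R\le b_j\le0,\quad a_0=b_0=0,\quad a_L\ge0>b_L. \tag{8}$$
We claim that
$$a_j\le2a_{j-1}+u_j(\mathbf x)-\theta_j,\qquad b_j\ge2b_{j-1}+u_j(\mathbf y)-\theta_j. \tag{9}$$
The right side of the first inequality equals $S_j(\mathbf x)$ if $S_{j-1}(\mathbf x)\le1$, and is at least 1 otherwise. The right side of the second equals $S_j(\mathbf y)$ if $S_{j-1}(\mathbf y)\ge-R$, and is at most $-R$ otherwise. This proves (9).

Put $d_j=a_j-b_j$, so that $d_0=0<d_L$. The players add $R$ to their entries and apply Lemma 5 to positions $1,\ldots,L-1$. At cost $O(\log R)$ they obtain an answer $j$. Let $m=j+1$ if it is an onset, and let $m=\min\{L,\,j+\lceil\log R\rceil\}$ if it is a defect. In both cases
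$$d_m>2^{m-j}d_j. \tag{10}$$
This is immediate for an onset, and for a defect with $m=L$. For a defect with $m<L$, it follows from $d_m>-R\ge2^{m-j}d_j$.

Let $c_i=\sum_{l=j+1}^{m}2^{m-l}v_{il}$ and $\gamma=\sum_{l=j+1}^{m}2^{m-l}\theta_l$. Iterating (9) yields
$$a_m-2^{m-j}a_j\le\mathbf c\cdot\mathbf x-\gamma,\qquad b_m-2^{m-j}b_j\ge\mathbf c\cdot\mathbf y-\gamma. \tag{11}$$
By (10), $\mathbf c\cdot\mathbf x>\mathbf c\cdot\mathbf y$. Since $0\le c_i<2R$, Lemma 2 finds $i$ with $x_i>y_i$ at cost $O(\log R)$. ■

### E. Construction in Polynomial Time

*Lemma 7:* If the data in Lemma 6 are rational, an excitatory tree for $X$ with integer weights and depth $O(\log nq)$ can be constructed in time polynomial in $n$, $q$, and their length.

*Proof:* Lemma 1 deletes the transcripts that no input pair produces, and these may be hard to recognize. We therefore keep all transcripts and read each message as a *claim*, true or false, about the sender's input. The next speaker and the meaning of the next message can be computed from the transcript in polynomial time. Our bounds on its length do not depend on the claims being true.

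We add some announcements, which increase the cost by at most a constant factor. Whenever Lemma 2, a complete run of Lemma 3, or Lemma 5 returns an answer, the players announce the entries that occur in it. When a witness is derived, they announce their values of the forms from which it is derived. In Lemma 6 they announce their quantities in (11). The value of a linear combination of claimed quantities, such as a witness, is computed from those claims and counts as a claim itself.

A player is *refuted*, and the protocol stops, as soon as one of the following tests fails.

1) Each claimed number lies in its range. For a form with nonnegative coefficients, this range is from zero to the coefficient sum times the bound on the entries. End entries, appended entries, and residues at scale $K$ have their prescribed values.
2) Each claimed value agrees with the same player's earlier claims about that quantity: its value, digits, quotients, residues, and the bit reached in Lemma 2.
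3) In Lemma 6, the player's claimed numbers satisfy his or her parts of (8) and (11).

Each test concerns one player. A truthful player passes it regardless of what the other says.

If neither player is refuted, the conclusions of the lemmas hold for the claimed numbers. For Lemma 2 this follows from tests 1 and 2. In Lemma 3, induction shows that each equality or inequality in the answer is exhibited by claimed leading digits or by end entries, and test 2 transfers it to the announced entries. Lemma 4 only combines two such answers. In Lemma 5, tests 1 and 2 ensure that the announced values of the forms agree with the readings and with the claimed terms of (7). Hence (5), (6), and the calculations in Cases 1–4 apply to those values. Finally, test 3 justifies the passage to $\mathbf c\cdot\mathbf x>\mathbf c\cdot\mathbf y$ in Lemma 6. Thus every transcript without a refutation ends with claims $x_i=k$ and $y_i<k$.

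Label such a leaf by $x_i-k$. Label a leaf by $-\infty$ if Alice is refuted and by $+\infty$ if Bob is refuted. Label the internal nodes as in Lemma 1. For $\mathbf x\in X$, truthful play by Alice leads to a leaf that is nonnegative at $\mathbf x$, whatever Bob does. Hence $\tau(\mathbf x)\ge0$. Likewise $\tau(\mathbf y)<0$ for $\mathbf y\in G-X$. The tree is therefore nonconstant, and its infinite leaves can be removed by the lattice identities. It has $(nq)^{O(1)}$ nodes, each computed in polynomial time. ■

### F. Theorem 1, Section V

*Proof:* Let $r_i=1$ if $v_i\ge0$ and $r_i=-1$ otherwise. Put $\mathbf u=(|v_1|,\ldots,|v_n|)$, $\theta'=\theta-\lfloor\theta\rfloor$, $M=2q+1$, and $\mathbf 1=(1,\ldots,1)$. The condition $\mathbf u\cdot\mathbf z\ge\theta'$ holds at $M\mathbf 1$ and fails at $-M\mathbf 1$. Apply Lemmas 1 and 6 to a translate of $\{-M,\ldots,M\}^n$. We obtain an excitatory tree $\sigma$, with integer weights and depth $O(\log nq)$, such that
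$$\sigma(\mathbf z)\ge0\iff\mathbf u\cdot\mathbf z\ge\theta'\qquad\forall\,\mathbf z\in\{-M,\ldots,M\}^n. \tag{12}$$
Since addition distributes over $\wedge$ and $\vee$, we have $\sigma(\mathbf z-k\mathbf 1)=\sigma(\mathbf z)-k$ for every $k$.

Given $\mathbf x\in G$, let $z_i=r_ix_i$ and $k=\lfloor\mathbf u\cdot\mathbf z-\theta'\rfloor$. Then $-q-1\le k\le q$, so (12) applies to both $\mathbf z-k\mathbf 1$ and $\mathbf z-(k+1)\mathbf 1$. Because $\mathbf u\cdot\mathbf 1=1$, it gives $k\le\sigma(\mathbf z)<k+1$. As $\sigma(\mathbf z)$ is an integer, it equals $k$.

Replace each leaf $z_i+w$ by the synapse $r_i\big(x_i+r_i(w-\lfloor\theta\rfloor)\big)$. The resulting tree is sign-consistent and has value
$$\tau(\mathbf x)=\sigma(\mathbf z)-\lfloor\theta\rfloor=\lfloor\mathbf v\cdot\mathbf x-\theta\rfloor.$$
The bound on the number of synapses follows from the bound on the depth. The running time follows from Lemma 7. ■
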